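# Square-root weights and the limits of proportional fairness in shared least-squares models

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who train a model together may receive very different errors from it. For mean estimation, Donahue and Kleinberg showed that weighting agents by their sample sizes is *proportionally fair* whenever nobody prefers to learn alone: an agent with $r$ times fewer samples has at most $r$ times the error. We determine how far this guarantee extends in fixed-design Gaussian regression. Agents draw their feature covariances and true parameters from a common population, and the shared model minimizes a weighted training error plus a convex regularizer.

For every weighting by size, we characterize the closure of the set of attainable error vectors, with the dimension unrestricted. Weights proportional to the *square root* of the sample size are always proportionally fair, and every other weighting allows an unbounded error ratio at some fixed sizes. With the standard weights and distinct sizes, the errors of all agents in all coalitions can be prescribed to any accuracy. For ordinary least squares with the standard weights, the worst ratio is exactly $r^2$, even for a core-stable coalition with three agents and two features. We also find the exact worst-case loss of accuracy, for agents with a common true parameter, from using weights that are fair for ridge regression.

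## 1 Introduction

Suppose several hospitals fit one regression model to their combined records. The usual objective counts every record once, so each hospital's influence is proportional to its number of patients. A small hospital should expect the result to suit it less well than it suits a large one. Before joining, it may want to know how large the difference can be.

Donahue and Kleinberg [4] answered this question for mean estimation. They bounded the ratio between any two errors by $2c+1$, where $c$ is the largest sample size divided by the noise/bias ratio. They also proved that in an individually rational coalition, a hospital with a tenth of its partner's data has at most ten times its partner's error. They note that these findings carry over to linear regression with many samples, and they ask what other aggregation methods can guarantee.

The passage to regression uses a calculation in which all agents have the same feature covariance and the model is unregularized. However, hospitals see different kinds of patients, and models are usually penalized or constrained. We ask which guarantees survive these two changes.

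**The present work:**

We study fixed-design regression with Gaussian noise. As in [3, 4], players are drawn from one population and differ in advance only in size. A player with $n$ samples receives weight $w(n)$ on its average training error. We call $w(n)=n$ *uniform federation*. It coincides with the parameter averaging of [4] when the covariances are equal and there is no regularizer.

- For **convex regularizers**, we find the closure of the set of attainable error vectors for every weighting (Theorem 1). With $w(n)=\sqrt n$, any two players with sizes $n_s\le n_\ell$ satisfy
$$err_\ell\ \le\ err_s\ \le\ \frac{n_\ell}{n_s}\,err_\ell .$$
This needs no individual rationality and no bound on heterogeneity. If $w$ is not a multiple of $\sqrt n$, then for some fixed sizes each inequality can fail by an arbitrary factor. Under uniform federation with distinct sizes, we can approximately prescribe the error of every player in every coalition (Theorem 2). These examples use high dimension and a regularizer built for the given sizes.

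- For **least squares, ridge and lasso**, we show that much of this picture persists. We compute the worst error ratio of every weighting for ridge regression (Theorem 3). Ridge and lasso together already force square-root weights (Corollary 2). For ordinary least squares under uniform federation, the worst ratio is $(n_\ell/n_s)^2$, even in a core-stable coalition of three players (Theorem 4). Finally, we determine how much accuracy players with a common true parameter can lose under weights that are fair for ridge regression (Theorem 5).

Proportional fairness therefore extends to every convex regularizer in this model, but for only one weighting, and that weighting is not the standard one.

## 2 Related work and fairness definitions

We write $n_j$ for the size of player $j$ and $err_j(C)$ for its expected error in coalition $C$. Both definitions below come from [4].

### 2.1 Egalitarian fairness

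Egalitarian fairness asks for similar errors, a goal related to minimizing the worst player's error [10].

**Definition 1.** A coalition $C$ is *$\lambda$-egalitarian* if $err_i(C)\le\lambda\, err_j(C)$ for all $i,j\in C$.

Following the $2c+1$ bound of [4], Gao et al. [6] studied which egalitarian bounds are compatible with stability when players may be altruistic.

### 2.2 Proportional fairness

Proportional fairness compares errors with contributions.

**Definition 2.** A coalition $C$ is *$\alpha$-proportional* if $err_s(C)\le\alpha\,\frac{n_\ell}{n_s}\,err_\ell(C)$ for all $s,\ell\in C$ with $n_s\le n_\ell$.

By "proportionally fair" we mean $\alpha=1$. Zhang et al. [17] use the same phrase for a different notion, based on Nash bargaining.

The closest results to ours are those of [4]. For mean estimation, $\alpha=1$ holds for optimal personalized averaging. It also holds for uniform federation if $C$ is *individually rational*, meaning $err_j(C)\le err_j(\{j\})$ for all $j\in C$. We will also use a stronger condition: $C$ is *strictly core stable* if every nonempty proper subset has a member who is strictly worse off there than in $C$.

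Recent analyses of pooled and federated regression allow unequal covariances and compute high-dimensional risks [13, 15]. We know of no earlier determination of the worst-case error ratios in such a setting.

### 2.3 Weighting by size

Weights $n^\gamma$ with $\gamma<1$ are a familiar heuristic for unbalanced data [2], including the choice $\gamma=1/2$ [7]. Square-root scaling also appears in Penrose's analysis of voting [12] and in the penalty levels of Duan and Wang [5]. Our contribution is to characterize these weights by fairness.

The proofs use three classical ideas:

- Adding the optimality conditions of two convex programs is standard for proximal maps [11], and a similar comparison underlies algorithmic stability [1].
- Prescribing subgradients through a maximum of affine functions follows Rockafellar [14].
- The constant in Theorem 5 is the Kantorovich constant for inexact weights [8, 16].

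## 3 Model and assumptions

### 3.1 Model sharing methods

There are $M$ players, with positive integer sizes. A *task* consists of a noise variance $\mu>0$, a regularizer $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, and a distribution $\Theta$ over *types*. A type is a matrix $A$ with $d$ columns together with a true parameter in $\mathbb R^d$.

The players draw types $(A_j,\theta_j)$ independently from $\Theta$. Player $j$ has feature covariance $\Sigma_j=A_j^\top A_j$ and observes
$$y_j=A_j\theta_j+\sqrt{\mu/n_j}\;z_j, \tag{1}$$
where the $z_j$ are standard Gaussian vectors, independent of each other and of the types.

A *weighting* is a positive function $w$ of the size, and we write $w_j=w(n_j)$. Coalition $C$ builds the model
$$\hat\theta\in\arg\min_\theta\ \sum_{j\in C}w_j\|y_j-A_j\theta\|^2+R(\theta), \tag{2}$$
and player $j$ has error $err_j(C)=\mathbb E\|A_j(\hat\theta-\theta_j)\|^2$. The expectation is over both types and noise. We consider tasks for which the minimum is attained and the errors are finite. We omit $C$ when it is clear.

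A task is *convex* if $R$ is proper, closed and convex, which allows convex constraints. The fitted values $A_j\hat\theta$ for $j\in C$ are then unique. A *ridge task* has $R(\theta)=\tau\|\theta\|^2$ with $\tau\ge0$, so it includes ordinary least squares.

Define the residual map and the *noise level* of player $j$ by
$$r_j(\theta)=A_j(\theta-\theta_j),\qquad p_j=\frac{w_j}{\sqrt{n_j}}.$$
Up to a constant, the objective in (2) is
$$\sum_{j\in C}\Big(w_j\|r_j(\theta)\|^2-2\sqrt\mu\,p_j\langle z_j,r_j(\theta)\rangle\Big)+R(\theta). \tag{3}$$

Equation (1) is the usual summary of fixed-design regression. Suppose player $j$ has a design matrix with $X_j^\top X_j=n_j\Sigma_j$ and independent $N(0,\mu)$ label noise. As a function of $\theta$, its average training error has the same law as $\|y_j-A_j\theta\|^2$, up to a term free of $\theta$.

Such a design needs $n_j\ge\operatorname{rank}\Sigma_j$. We take (1) as the definition and allow any rank. For power weightings $w(n)=n^\gamma$ this makes no difference to the examples, because multiplying all sizes and $\mu$ by $t$, and $R$ by $t^\gamma$, leaves every error unchanged. Each example can thus be realized with the same size ratios and all $n_j\gg d$.

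### 3.2 Relation to the model of Donahue and Kleinberg

Suppose $R=0$ and all types have the same invertible covariance $\Sigma$. Under uniform federation, (2) is then the size-weighted average of the local estimates. With $N_C=\sum_{i\in C}n_i$,
$$err_j(C)=\frac{\mu_e}{N_C}+\sigma^2\,\frac{\sum_{i\in C\setminus\{j\}}n_i^2+(N_C-n_j)^2}{N_C^2},$$
where $\mu_e=\mu d$ and $\sigma^2=\operatorname{tr}(\Sigma\operatorname{Cov}\theta_j)$. This is the error formula of [3, 4]. Our examples lie outside this special case, so they do not contradict the theorems proved for it.

### 3.3 Research ethics and social impact

Our guarantees average over the population and do not protect a player after its type is known. They also assume that size is unrelated to type, which may be false when small institutions serve distinct communities. Finally, a better error ratio can come with higher errors for everyone, as Theorem 5 shows.

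## 4 Convex regularizers

### 4.1 Motivation

An organizer may fix the weights before knowing the players' features or choosing a regularizer. A fairness promise made at that point has to hold for every task.

Equation (3) shows that size matters in two ways. It sets the weight $w_j$ on a player's true loss, and it sets the level $p_j$ of the noise that the player adds. Square-root weights make the second effect the same for everyone. We show that this is exactly what a guarantee requires.

### 4.2 An exact characterization for every weighting

**Theorem 1.** *Fix the sizes, a weighting and a coalition $C$. As the task ranges over convex tasks of all dimensions, the closure of the set of vectors $(err_j(C))_{j\in C}$ consists exactly of the $e\in\mathbb R_{\ge0}^C$ satisfying*
$$e_\ell\le e_s\le\frac{n_\ell}{n_s}\,e_\ell\qquad\text{whenever } n_s\le n_\ell\text{ and }p_s=p_\ell. \tag{4}$$
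*The closure is unchanged if all players must have the same true parameter.*

**Corollary 1.** *With square-root weights, every coalition in every convex task is $1$-proportional, and a larger player never has higher error than a smaller one. If $w$ is not a multiple of $\sqrt n$, there are sizes $n_s<n_\ell$ such that, in any coalition containing both, $err_s/err_\ell$ and $err_\ell/err_s$ are unbounded over convex tasks.*

*Proof.* Square-root weights make all the $p_j$ equal, so (4) applies to every pair. For any other weighting, choose sizes with $p_s\ne p_\ell$. Set $e_j=t/n_j$ if $p_j=p_s$, and $e_j=1/n_j$ otherwise. This vector satisfies (4) for every $t>0$. ∎

The requirement that larger players have lower error is the first of the five "modularity" properties in [4]. Over convex tasks, that property alone singles out square-root weights.

Theorem 1 follows from two lemmas. We state the first without assuming $p_j=w_j/\sqrt{n_j}$, because Section 5 needs this freedom.

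**Lemma 1.** *In a convex task, let $\hat\theta$ minimize (3) for arbitrary numbers $w_k>0$ and $p_k\ge0$, with finite errors. If $p_i=p_j$ and $w_i\le w_j$, then*
$$err_j\le err_i\le (w_j/w_i)^2\,err_j .$$

*Proof.* Write $a=w_i$ and $b=w_j$, and write (3) as $F+a\|r_i\|^2+b\|r_j\|^2$. The function $F$ is convex and contains all the noise terms.

Exchange the triples $(A_i,\theta_i,z_i)$ and $(A_j,\theta_j,z_j)$, and let $\theta'$ be the resulting model. Because $p_i=p_j$, the exchange leaves $F$ unchanged. In terms of the original residual maps, $\theta'$ therefore minimizes $F+b\|r_i\|^2+a\|r_j\|^2$.

Abbreviate $r_k=r_k(\hat\theta)$ and $r_k'=r_k(\theta')$. The two first-order optimality conditions give
$$F(\theta')-F(\hat\theta)+2a\langle r_i,r_i'-r_i\rangle+2b\langle r_j,r_j'-r_j\rangle\ge0,$$
$$F(\hat\theta)-F(\theta')+2b\langle r_i',r_i-r_i'\rangle+2a\langle r_j',r_j-r_j'\rangle\ge0 .$$
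Put $u=(r_i,r_j')$ and $v=(r_i',r_j)$. Adding the inequalities and applying Cauchy–Schwarz,
$$a\|u\|^2+b\|v\|^2\le(a+b)\langle u,v\rangle\le(a+b)\|u\|\,\|v\|.$$
This factors as $(\|u\|-\|v\|)(a\|u\|-b\|v\|)\le0$. Hence $\|v\|\le\|u\|\le(b/a)\|v\|$.

After the exchange, player $i$ has loss $\|r_j'\|^2$ and player $j$ has loss $\|r_i'\|^2$. The exchange preserves the joint distribution of the triples. So $\mathbb E\|u\|^2=2\,err_i$ and $\mathbb E\|v\|^2=2\,err_j$, and the lemma follows. ∎

The proof needs only that the triples be exchangeable. It also covers personalized methods in which each player has its own parameter block and $R$ is convex and symmetric in the blocks. In that case, exchange the two blocks along with the triples.

The second lemma constructs tasks with prescribed errors.

**Lemma 2.** *Fix the sizes and a weighting. Let $\mathcal F$ be a nonempty family of coalitions, with a target $x^C\in\mathbb R^C_{\ge0}$ for each $C\in\mathcal F$. Suppose that for all $C,C'\in\mathcal F$ and every bijection $\psi:C\to C'$ with $p_{\psi(j)}=p_j$ for all $j$,*
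$$\sum_{j\in C}w_{\psi(j)}\,x^{C'}_{\psi(j)}\,x^C_j\ \ge\ \sum_{j\in C}w_j\,(x_j^C)^2. \tag{5}$$
*Then for every $\epsilon>0$ there is a convex task, with finitely many types and all true parameters zero, such that $|err_j(C)-(x^C_j)^2|<\epsilon$ whenever $j\in C\in\mathcal F$.*

The idea is to give each type one main coordinate and many auxiliary ones. The auxiliary coordinates are confined to a tiny ball, so they add almost no error. The norm of the noise on them concentrates, and therefore reveals $p_j$. A convex regularizer uses this value to move the main coordinate to its target. Appendix A gives the full proof.

*Proof of Theorem 1.* If $p_s=p_\ell$, then $(w_\ell/w_s)^2=n_\ell/n_s$. Lemma 1 thus shows that every error vector satisfies the closed condition (4).

Conversely, let $e$ satisfy (4). Take $\mathcal F=\{C\}$ and $x_j=\sqrt{e_j}$. Within a class of players having the same noise level $p$, order the players by size. By (4), the numbers $x_j$ are nonincreasing and the numbers $w_jx_j=p\sqrt{n_je_j}$ are nondecreasing. The rearrangement inequality, applied in each class, gives (5). Lemma 2 completes the proof. ∎

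### 4.3 Uniform federation can produce any game

Lemma 2 can control all coalitions at once, including the singletons that define local learning.

**Theorem 2.** *Let the sizes be distinct, and let $w(n)=n^\gamma$ with $\gamma\ne1/2$. Choose any numbers $e_j(C)\ge0$ for $j\in C\subseteq[M]$. For every $\epsilon>0$ there is one convex task, in which all players have the same true parameter, such that*
$$|err_j(C)-e_j(C)|<\epsilon\qquad\text{for all } j\in C\subseteq[M].$$

*Proof.* The levels $p_j=n_j^{\gamma-1/2}$ are distinct. A bijection that preserves them must have $C'=C$ and be the identity, so (5) holds with equality. Apply Lemma 2 with $x^C_j=\sqrt{e_j(C)}$. ∎

In particular, every profile of strict preferences over coalitions arises under uniform federation. The grand coalition can be everyone's favorite while violating $\alpha$-proportionality for any given $\alpha$.

## 5 Least squares, ridge and lasso

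### 5.1 Motivation

The regularizer in Lemma 2 is built for the purpose, so one might hope that standard estimators behave better. We now determine what they guarantee.

Several examples use the following *separate-features task*. There are $T$ equally likely types, and $d=T$. Type $k$ observes only coordinate $k$, every true parameter is $(\beta,\dots,\beta)$, and $R$ is the sum of a function $\varphi$ over the coordinates.

The objective separates by coordinate. A player's conditional error depends only on which other players share its type, and not on $T$. The probability of any sharing tends to zero as $T\to\infty$. Hence $err_j(C)$ tends to the error of player $j$ alone in the one-dimensional problem with regularizer $\varphi$.

For $\varphi=0$, this limit is $\mu/n_j$ under every weighting. The ratio $n_\ell/n_s$ is therefore approached even when all true parameters agree, which is the case $c=0$ of [4]. So once covariances may differ, no weighting has an egalitarian bound depending on $c$ alone.

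### 5.2 A tight bound for ridge regression

**Theorem 3.** *Fix the sizes, a weighting and distinct players $i,j\in C$. In every ridge task,*
$$err_i(C)\ \le\ \max\Big\{1,\frac{w_j^2}{w_i^2}\Big\}\cdot\max\Big\{1,\frac{p_i^2}{p_j^2}\Big\}\cdot err_j(C).$$
*No smaller factor holds for all ridge tasks.*

*Proof.* The upper bound is proved in Appendix A. For tightness, use the separate-features task with $\varphi(x)=\tau x^2$ and $\tau>0$. A lone player has estimate $w_jy_j/(w_j+\tau)$ and error $(\tau^2\beta^2+\mu p_j^2)/(w_j+\tau)^2$. The error ratio therefore tends to
$$\Big(\frac{w_j+\tau}{w_i+\tau}\Big)^2\cdot\frac{\tau^2\beta^2+\mu p_i^2}{\tau^2\beta^2+\mu p_j^2}.$$
We can send $\tau$ and $\tau\beta$ independently to $0$ or $\infty$, so both factors can approach their stated maxima. ∎

Take $i=s$ and $j=\ell$ with $n_s\le n_\ell$, and use $w_k^2=p_k^2n_k$. The least $\alpha$ that holds for this pair in all ridge tasks is
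$$\alpha=\max\Big\{1,\ \frac{p_\ell^2}{p_s^2},\ \frac{w_s^2}{w_\ell^2}\Big\}. \tag{6}$$
Thus $n^\gamma$ is proportionally fair for ridge regression exactly when $0\le\gamma\le1/2$. Uniform federation has $\alpha=n_\ell/n_s$, which is an error ratio of $(n_\ell/n_s)^2$. The lasso rules out the exponents below $1/2$.

**Corollary 2.** *A weighting makes every coalition $1$-proportional in all ridge tasks and all lasso tasks ($R=2\tau\|\cdot\|_1$) if and only if it is a multiple of $\sqrt n$.*

*Proof.* Sufficiency is Corollary 1. For necessity, let $n_s<n_\ell$. Equation (6) forces $p_\ell\le p_s$.

Suppose $p_\ell<p_s$. Use the separate-features task with $\varphi(x)=2\tau|x|$, $\beta=0$ and $\mu=1$. A lone player soft-thresholds $y_j$ at $\tau/w_j$. Its error is $w_j^{-2}\,\mathbb E(p_j|z|-\tau)_+^2$ for a standard Gaussian $z$. We have
$$\Pr\big[\,|z|\ge(\tau+1)/p\,\big]\ \le\ \mathbb E(p|z|-\tau)_+^2\ \le\ p^2e^{-\tau^2/(2p^2)}.$$
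The logarithm of the error is therefore $-(1+o(1))\,\tau^2/(2p_j^2)$ as $\tau\to\infty$. Taking $\tau$ large, and then $T$ large, makes $err_s/err_\ell$ arbitrarily large. Hence $p_s=p_\ell$. ∎

The same task shows that Corollary 1 needs convexity. Take $\beta=0$, and let $\varphi(x)=-\tau x$ on $\{0,1\}$ and $+\infty$ elsewhere, with $w_s<\tau<w_\ell$. As $\mu\to0$, the two lone-player errors tend to $1$ and $0$.

### 5.3 Stability does not restore proportionality

In [4], a coalition that is not proportionally fair always has a member who would rather leave. With two features this fails, even without a regularizer.

**Theorem 4.** *Let $n_s<n_\ell$ and $\epsilon>0$. There are a third size $n_h$ and a task with $d=2$, $R=0$ and four types, all with positive definite covariance, such that under uniform federation the coalition $\{s,\ell,h\}$ is strictly core stable and*
$$\frac{err_s}{err_\ell}\ \ge\ \Big(\frac{n_\ell}{n_s}\Big)^2-\epsilon .$$

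By Theorem 3, the ratio cannot exceed $(n_\ell/n_s)^2$ in any least-squares coalition, stable or not.

*Proof.* We first show that for any three sizes and any $b>0$, such tasks can approximate the errors
$$e_j(C)=\frac1{N_C}+\begin{cases}b/n_j^2&\text{if }|C|=3,\\ 0&\text{if }|C|\le2.\end{cases} \tag{7}$$

Let $\mu=1/2$. Each type is described by a vector $a\in\mathbb R^2$, and has covariance $aa^\top+\delta I$ and true parameter $\beta a$. The common type has $a=0$ and probability $1-\eta$. The three rare types have unit vectors $a$ at mutual angles of $120^\circ$, and probability $\eta/3$ each. Given the types, a player's error is a variance term plus its error in the noiseless problem, which we call the bias.

*Variance.* This term is $\mu\operatorname{tr}(\Sigma_jH^{-1})$, where $H=\sum_{i\in C}n_i\Sigma_i$. It lies in $[0,1]$ because $H\succeq n_j\Sigma_j$. It equals $1/N_C$ when all members have the common type. Its expectation is therefore within $3\eta$ of $1/N_C$, for all $\beta$ and $\delta$.

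*Bias.* The noiseless model $\theta_\delta$ minimizes $Q+\delta P$, where
$$Q(\theta)=\sum_{j\in C}n_j\langle a_j,\theta-\theta_j\rangle^2,\qquad P(\theta)=\sum_{j\in C}n_j\|\theta-\theta_j\|^2.$$
If $\theta^*$ minimizes $Q$, then
$$\sum_{j\in C}n_j\langle a_j,\theta_\delta-\theta^*\rangle^2+\delta P(\theta_\delta)=Q(\theta_\delta)-Q(\theta^*)+\delta P(\theta_\delta)\le\delta P(\theta^*).$$
So as $\delta\to0$, the bias of player $j$ tends to $\rho_j^2$, where $\rho_j=\langle a_j,\theta^*-\theta_j\rangle$.

Any two rare vectors are linearly independent. Hence every $\rho_j$ vanishes unless all three rare types appear. That event requires $|C|=3$, and then has probability $2\eta^3/9$.

On this event the three vectors sum to zero, so the attainable residuals form the plane $\sum_j\rho_j=-3\beta$. Minimizing $\sum_jn_j\rho_j^2$ over the plane gives $\rho_j=-3\beta/(\kappa n_j)$, where $\kappa=\sum_i1/n_i$. The expected bias thus tends to $2\eta^3\beta^2/(\kappa n_j)^2$.

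Choose $\eta$ small, then $\beta$ so that $2\eta^3\beta^2=b\kappa^2$, and then $\delta$ small. This approximates (7) to any accuracy.

*Stability.* Fix $0<b<n_s^2/(n_s+n_\ell)$, and let $n_h\to\infty$ in (7). Write $N=n_s+n_\ell+n_h$.

- In a coalition without $h$, each error is at least $1/(n_s+n_\ell)$. In the grand coalition, $s$ and $\ell$ have error at most $1/N+b/n_s^2$, which is eventually smaller.
- In a proper coalition containing $h$, the error of $h$ exceeds its error in the grand coalition by at least
$$\frac{n_s}{N(N-n_s)}-\frac b{n_h^2}=\frac{n_s-b+o(1)}{n_h^2}.$$
This is eventually positive, because $b<n_s$.

Finally, $e_s/e_\ell\to(n_\ell/n_s)^2$ in the grand coalition. For a large fixed $n_h$, all the required inequalities are strict, so they survive a close enough approximation. ∎

| $n_h$ | $10^3\,e_s$ | $10^3\,e_\ell$ | $e_s/e_\ell$ | $n_\ell/n_s$ | $\alpha$ for this pair |
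|---|---|---|---|---|---|
| $10^3$ | 5.90 | 0.951 | 6.2 | 10 | 0.62 |
| $10^4$ | 5.10 | 0.149 | 34.2 | 10 | 3.42 |
| $10^6$ | 5.00 | 0.051 | 98.1 | 10 | 9.81 |

*Table 1: The errors (7) in the grand coalition, for $n_s=10$, $n_\ell=100$ and $b=1/2$. Every row is strictly core stable. As the third player grows, both other players improve while their error ratio approaches 100.*

### 5.4 The cost of fair weights

When all players have the same true parameter and $R=0$, uniform federation is the most accurate weighting, by the Gauss–Markov theorem. Equation (6) says how far from it a fair weighting must be.

Consider coalitions with sizes in $[n_{\min},n_{\max}]$. Call a weighting *$\alpha$-fair* if it makes every such coalition $\alpha$-proportional in every ridge task.

**Theorem 5.** *Let $1\le\alpha\le n_{\max}/n_{\min}$, and put*
$$q=\sqrt{\frac{n_{\max}}{\alpha\, n_{\min}}},\qquad \Gamma=\frac{(1+q)^2}{4q}.$$

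*(a) For every $\alpha$-fair weighting and $\epsilon>0$, there is a coalition estimating a common scalar mean, with $R=0$, in which each error is at least $\Gamma-\epsilon$ times its value under uniform federation.*

*(b) The weighting $w(n)=\max\{n,\sqrt{n\,n_{\max}/\alpha}\}$ is $\alpha$-fair. In every task with $R=0$ and a common true parameter, each error is at most $\Gamma$ times its value under uniform federation.*

The proof is in Appendix A. For $\alpha=1$, part (b) gives square-root weights. Over a hundredfold range of sizes, they lower the worst error ratio in ridge tasks from $10{,}000$ to $100$, at a cost of $\Gamma=3.025$.

They need not be individually rational. If players of sizes $1$ and $100$ estimate a common mean, the larger one has error $2\mu/121$, compared with $\mu/100$ alone.

## 6 Discussion

In our regression model, the proportional guarantee of [4] cannot be extended with its original weights. For least squares, the best bound on the error ratio becomes quadratic in the size ratio, even for stable coalitions. For general convex regularizers there is no bound. Square-root weights restore the linear bound for every convex task, and no other weighting by size does.

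Two questions remain open here. First, Lemma 1 uses squared loss and needs the standardized noise to have the same law at every size. It would be useful to have an approximate version for random designs or logistic loss. Second, the examples in Theorem 4 use very dissimilar covariances. We do not know the worst individually rational $\alpha$ when all covariances are within a given factor of one another.

## A Proofs

### Proof of Lemma 2

**Constants.** Let $U$ be an upper bound on all the $p_j$ and $x^C_j$. Let $\Delta$ be the least distance between distinct elements of $\{0,p_1,\dots,p_M\}$, and put $L=2U^2\sum_jw_j/\Delta^2$. For large integers $T\ge M$ and $D$, set
$$\mu=D^{-1/2},\qquad\delta=(L+1)D^{-1/4},\qquad\text{so that}\qquad\sqrt\mu\,\delta=\frac{L+1}{\sqrt D}.$$

**Types.** A parameter is a triple $(\xi,t,u)$, with $\xi,t\in\mathbb R^T$ and $u=(u_1,\dots,u_T)\in(\mathbb R^D)^T$. There are $T$ equally likely types, each with true parameter zero. The matrix of type $k$ maps $(\xi,t,u)$ to $(\xi_k,u_k)$.

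**Regularizer.** A *placement* is a coalition $C\in\mathcal F$ together with an injection $\pi:C\to[T]$. It determines vectors $P,X,W\in\mathbb R^T$ by
$$P_{\pi(j)}=p_j,\qquad X_{\pi(j)}=x_j^C,\qquad W_{\pi(j)}=w_jx_j^C,$$
with all other entries zero. Define the convex function
$$g(\xi,t)=\max_{\text{placements}}\Big\{-2\langle W,\xi\rangle+L\big(2\langle P,t\rangle-\|P\|^2\big)\Big\}.$$
Let $R=g(\xi,t)+\|t\|^2$ on the compact convex set
$$0\le\xi_k\le U,\qquad0\le t_k\le U,\qquad\|u_k\|\le\delta t_k\qquad(k\in[T]),$$
and let $R=+\infty$ elsewhere. The minimum in (2) is attained, and every player's loss is at most $(1+\delta^2)U^2$.

**Step 1: each placement attains the maximum defining $g$ at its own point $(X,P)$.** Fix a placement $(C,\pi)$. At $(X,P)$, the affine function of any placement $(C',\pi')$ has value
$$-2\langle W',X\rangle+L\|P\|^2-L\|P-P'\|^2.$$

If $P'=P$, the two injections have the same image, because all $p_j$ are positive. The bijection $\psi=(\pi')^{-1}\circ\pi$ then preserves noise levels, and (5) says that $\langle W',X\rangle\ge\langle W,X\rangle$.

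If $P'\ne P$, then $\langle W',X\rangle\ge0$ and $L\|P-P'\|^2\ge L\Delta^2\ge2\langle W,X\rangle$.

In both cases the value is at most $-2\langle W,X\rangle+L\|P\|^2$, which is the value for $(C,\pi)$.

**Step 2: a deterministic objective.** For the same placement, define
$$J_0(\xi,t)=\sum_{j\in C}w_j\xi_{\pi(j)}^2-2(L+1)\langle P,t\rangle+g(\xi,t)+\|t\|^2.$$
Bound $g$ from below by the affine function of $(C,\pi)$ and complete the squares. By Step 1 this bound is exact at $(X,P)$. Therefore
$$J_0(\xi,t)\ge J_0(X,P)+\sum_{j\in C}w_j\big(\xi_{\pi(j)}-x_j^C\big)^2+\|t-P\|^2. \tag{8}$$

**Step 3: comparison with the actual objective.** Suppose the members of $C\in\mathcal F$ draw distinct types $\pi(j)$. Write $z_j=(z_j^0,z_j')\in\mathbb R\times\mathbb R^D$. For $(\xi,t)\in[0,U]^{2T}$, let $J(\xi,t)$ be the minimum of (3) over $u$.

For $k=\pi(j)$, the terms involving $u_k$ are $w_j\|u_k\|^2-2\sqrt\mu\,p_j\langle z_j',u_k\rangle$. By Cauchy–Schwarz, their minimum over $\|u_k\|\le\delta t_k$ is at least
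$$-2(L+1)\,p_jt_k\,\|z_j'\|/\sqrt D.$$
Taking $u_k=\delta t_kz_j'/\|z_j'\|$ shows that the minimum exceeds this value by at most $w_j\delta^2U^2$. Hence $|J-J_0|\le\zeta$ on all of $[0,U]^{2T}$, where
$$\zeta=\sum_{j\in C}\Big(w_j\delta^2U^2+2p_jU\sqrt\mu\,|z_j^0|+2p_jU(L+1)\Big|\frac{\|z_j'\|}{\sqrt D}-1\Big|\Big).$$

As $D\to\infty$, both $\delta$ and $\mu$ tend to zero. Also,
$$\mathbb E\big(\|z_j'\|/\sqrt D-1\big)^2\le\mathbb E\big(\|z_j'\|^2/D-1\big)^2=2/D.$$
Thus $\mathbb E\zeta\to0$, uniformly in $T$ and $\pi$.

**Step 4: the errors.** The fitted pair $(\hat\xi,\hat t)$ minimizes $J$, so $J_0(\hat\xi,\hat t)\le J_0(X,P)+2\zeta$. By (8), $w_j(\hat\xi_{\pi(j)}-x^C_j)^2\le2\zeta$.

The loss of player $j$ is $\hat\xi_{\pi(j)}^2+\|\hat u_{\pi(j)}\|^2$. It differs from $(x_j^C)^2$ by at most $2U\sqrt{2\zeta/w_j}+\delta^2U^2$. The types fail to be distinct with probability at most $M^2/T$. By Jensen's inequality,
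$$\big|err_j(C)-(x_j^C)^2\big|\le2U\sqrt{2\,\mathbb E\zeta/w_j}+\delta^2U^2+\frac{M^2}{T}(1+\delta^2)U^2.$$
For large $D$ and $T$, this is less than $\epsilon$ for all $j\in C\in\mathcal F$. ∎

### Proof of the upper bound in Theorem 3

Let $H=\tau I+\sum_{k\in C}w_k\Sigma_k$, with pseudoinverse $H^+$. For any noise levels $p_k\ge0$, a minimizer of (3) is
$$\hat\theta=H^+\sum_{k\in C}\big(w_k\Sigma_k\theta_k+\sqrt\mu\,p_kA_k^\top z_k\big).$$
The noise vectors are centered, and independent of each other and of the types. Therefore
$$err_i=B_i+\sum_{k\in C}p_k^2K_{ik},\qquad K_{ik}=\mu\,\mathbb E\operatorname{tr}(\Sigma_iH^+\Sigma_kH^+),$$
where $B_i$ is the error without noise. Neither $B_i$ nor $K_{ik}$ depends on the noise levels. They are finite, because the errors are finite at the actual levels, which are positive.

Up to the factor $\mu$, $K$ is the expected Gram matrix of the positive semidefinite matrices $(H^+)^{1/2}\Sigma_k(H^+)^{1/2}$. So $K$ is symmetric, its entries are nonnegative, and $K_{ij}^2\le K_{ii}K_{jj}$.

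Put $m=\max\{1,w_j^2/w_i^2\}$ and $O_i=B_i+\sum_{k\ne i,j}p_k^2K_{ik}$, and define $O_j$ in the same way. Temporarily replace both $p_i$ and $p_j$ by $t\ge0$, keeping the weights fixed. Lemma 1 gives
$$O_i+t^2(K_{ii}+K_{ij})\le m\big(O_j+t^2(K_{jj}+K_{ij})\big).$$
Taking $t=0$ and $t\to\infty$,
$$O_i\le mO_j,\qquad K_{ii}+K_{ij}\le m(K_{jj}+K_{ij}). \tag{9}$$
We also have $K_{ij}\le mK_{jj}$, since
$$K_{ij}(K_{ij}+K_{jj})\le K_{jj}(K_{ii}+K_{ij})\le mK_{jj}(K_{jj}+K_{ij}).$$

Now return to the actual levels. If $p_i\ge p_j$, then
$$p_i^2K_{ii}+p_j^2K_{ij}\le p_i^2(K_{ii}+K_{ij})\le mp_i^2(K_{jj}+K_{ij})\le m\,\frac{p_i^2}{p_j^2}\big(p_j^2K_{jj}+p_i^2K_{ij}\big).$$
If $p_i\le p_j$, then
$$p_i^2K_{ii}+p_j^2K_{ij}=p_i^2(K_{ii}+K_{ij})+(p_j^2-p_i^2)K_{ij}\le m\big(p_j^2K_{jj}+p_i^2K_{ij}\big).$$
In either case, adding the first inequality of (9) proves the bound. ∎

### Proof of Theorem 5

Write $v(n)=w(n)/n$ for the weight per sample, and $v_j=v(n_j)$.

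**(a)** The noise level at size $n$ is $v(n)\sqrt n$. By (6), an $\alpha$-fair weighting has
$$x:=\frac{v(n_{\min})}{v(n_{\max})}\ge q.$$
Form a coalition using only the two extreme sizes, and let $f$ be the fraction of samples held by the small players. When they estimate a common mean, each player has error $\mu\sum_jv_j^2n_j/(\sum_jv_jn_j)^2$. Dividing by the uniform error $\mu/N_C$ gives
$$\frac{fx^2+1-f}{(fx+1-f)^2}.$$
The derivative in $x$ has the sign of $f(1-f)(x-1)$, so this ratio is at least its value at $x=q$. That value equals $\Gamma$ when $f=1/(1+q)$. We can choose the numbers of small and large players to make $f$ arbitrarily close to $1/(1+q)$.

**(b)** The given weighting is nondecreasing. Its squared noise level at size $n$ is $\max\{n,n_{\max}/\alpha\}$, which lies in $[n_{\max}/\alpha,\,n_{\max}]$. By (6), it is $\alpha$-fair. It also satisfies $1\le v_j\le q$.

What remains is the matrix Kantorovich argument. Condition on the types, and let
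$$G=\sum_{j\in C}n_j\Sigma_j,\qquad H=\sum_{j\in C}v_jn_j\Sigma_j,\qquad V=\sum_{j\in C}v_j^2n_j\Sigma_j.$$
These matrices have the same range, and we take inverses on that range. Player $j$ has conditional error $\mu\operatorname{tr}(\Sigma_jH^{-1}VH^{-1})$, compared with $\mu\operatorname{tr}(\Sigma_jG^{-1})$ under uniform federation.

Since $(v_j-1)(q-v_j)\ge0$, we have $V\preceq(1+q)H-qG$. With $Z=H^{-1}-\frac{1+q}{2q}G^{-1}$, it follows that
$$H^{-1}VH^{-1}\preceq(1+q)H^{-1}-qH^{-1}GH^{-1}=\Gamma G^{-1}-qZGZ\preceq\Gamma G^{-1}.$$
Taking the trace against $\Sigma_j$ and averaging over the types completes the proof. ∎
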